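# A Short Proof of the Learnability of Locally Parsable Concatenations from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Kobayashi and Yokomori's theorem that the class $(k,l)$-$CLTS$ is contained in the class of $(k+2l)$-reversible languages, and is therefore identifiable in the limit from positive data with polynomial update time. We first write the concatenation points into each string as markers, so that membership amounts to having the right number of markers and avoiding short forbidden substrings. The inclusion then follows from one overlap argument, with no separate treatment of different factors. The same argument gives the parameter $k+2l-1$, which is best possible for $k\ge 2$. Further, we derive the learnability of $CLT^{\le k}$ directly from finite thickness.

## 1 Introduction

In Gold's model of inductive inference [Gol67], a learner reads examples of an unknown language and must eventually settle on a correct description of it. Positive examples do not suffice for learning all regular languages in this way. They do suffice for the $h$-reversible languages, for which Angluin [Ang82] gave an efficient algorithm. Extensions of her approach appear in [HKY98] and [Fer00].

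Kobayashi and Yokomori [KY94] studied concatenations of strictly locally testable languages whose concatenation points can be recognized through a bounded window. Their main theorem says that the resulting class $(k,l)$-$CLTS$ is efficiently learnable using $(k+2l)$-reversible automata. The work lies in showing that these languages are $(k+2l)$-reversible, after which Angluin's algorithm applies. Their proof of this inclusion is the only one we know of. It relates the positions of the concatenation points in four strings through nine numbered relations. It then treats the factors to the left and to the right of a distinguished factor, and divides the treatment of that factor into two cases. The last case uses a theorem of Yokomori [Yok90] on the reversibility of strictly locally testable languages.

This paper replaces the positions by marker symbols. The relations between positions then become one factorization of a string, and one observation about short substrings handles all factors together. The proof of the inclusion uses no result of [KY94] or [Yok90]. Its ingredients have the following sources. The route through reversible languages, and the idea of counting concatenation points, are from [KY94]. Forbidden substrings with end markers are a standard description of strictly locally testable languages. The overlap observation is the usual reason why a single such language is closed under suffix substitution (cf. [LR80], [RP11]). Our contribution is to apply it to the whole marked concatenation.

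Section 2 defines the classes and the marked strings. Section 3 proves the inclusion and shows that its parameter cannot be lowered in general. Section 4 draws the consequences for learning, where, as in [KY94], we use Angluin's algorithm as a known result.

## 2 Concatenations and Marked Strings

Let $\Sigma$ be a fixed finite alphabet, $\lambda$ the null string, and $|w|$ the length of a string $w$. Substrings are always contiguous. A substring of $w$ is *interior* if it has an occurrence in $w$ with at least one letter on each side. Throughout, $j$, $k$ and $l$ are positive integers. Following [KY94], we take the languages defined in this section to be subsets of $\Sigma^+$.

The next two notions are from [MP71]. A language $K$ is *$j$-testable* if, for $|t|\ge j$, membership of $t$ in $K$ depends only on the prefix, the suffix and the set of interior substrings of $t$ of length $j$. It is *strictly $j$-testable* if there are $A,B,C\subseteq\Sigma^j$ such that, for $|t|\ge j$, we have $t\in K$ iff this prefix is in $A$, this suffix is in $B$, and all these interior substrings are in $C$. Neither notion restricts strings shorter than $j$.

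We write $LT^{\le k}$ and $LTS^{\le k}$ for the classes of languages that are $j$-testable and strictly $j$-testable, respectively, for some $j\le k$. Their closures under concatenation are $CLT^{\le k}$ and $CLTS^{\le k}$. All these languages are regular.

Let $\#\notin\Sigma$ be a new symbol, called the *marker*.

**Lemma 1** For each $K\in LTS^{\le k}$ there is a set $F$ of strings of length at most $k+2$ such that a string $t\in\Sigma^+$ is in $K$ iff $\#t\#$ has no substring in $F$.

**Proof**

Let $j\le k$ and $A,B,C$ be as in the definition, and put

$$F=\{\#s\#\mid s\in\Sigma^+-K,\ |s|<j\}\ \cup\ \#(\Sigma^j-A)\ \cup\ (\Sigma^j-B)\#\ \cup\ \Sigma(\Sigma^j-C)\Sigma .$$

The first set excludes exactly the non-members shorter than $j$. The other three exclude exactly the strings of length at least $j$ that violate the condition on $A$, $B$ or $C$. □

We now recall local parsability from [KY94]. A *parse set of length $l$* is a set $PS$ of pairs $(p,q)$ of strings over $\Sigma$ with $|p|,|q|\le l$. The *positions* of $w\in\Sigma^+$ are its two ends and the gaps between its letters. A position is a *cut* if it is an end, or if it is immediately preceded by $p$ and immediately followed by $q$ for some $(p,q)\in PS$. Inserting one marker at each cut gives the *marked string*

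$$\overline{w}=\#t_1\#t_2\#\cdots\#t_r\#,\qquad w=t_1t_2\cdots t_r .$$

A language $L$ belongs to $(k,l)$-$CLTS$ if there are $L_1,\dots,L_n\in LTS^{\le k}$ and a parse set of length $l$ such that $L=L_1\cdots L_n$ and $\overline{w}\in\#L_1\#\cdots\#L_n\#$ for every $w\in L$.

We call the stretch $\#t_i\#$, from the $i$th marker to the next, the *$i$th block* of $\overline w$. Note that whether an occurrence of a given string lies in the $i$th block is determined by the number of markers preceding the occurrence.

**Example 1** The language $a^+b^+a^+$ is in $(1,1)$-$CLTS$, with $PS=\{(a,b),(b,a)\}$ [KY94]. The marked string of $aabbba$ is $\#aa\#bbb\#a\#$, and its second block is $\#bbb\#$. □

The next lemma says that a long substring separates the marking on its left from the marking on its right.

**Lemma 2** Fix a parse set of length $l$ and a string $v\in\Sigma^*$ with $|v|\ge k+2l-1$. There are maps $f,g$ and a string $z$ with $|z|\ge k+1$ such that

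$$\overline{uvx}=f(u)\,z\,g(x)\qquad\text{for all }u,x\in\Sigma^*.$$

**Proof**

Write $v=\alpha m\beta$ with $|\alpha|=|\beta|=l-1$, so that $|m|\ge k+1$. Divide $\overline{uvx}$ into three parts, the middle one running from the first letter of $m$ to the last letter of $m$, inclusive.

A position of $uvx$ to the left of the last letter of $m$ is followed by at least $l$ letters of $uv$, so whether it is a cut does not depend on $x$. Symmetrically, whether a position to the right of the first letter of $m$ is a cut does not depend on $u$. Hence the first part is independent of $x$, the third is independent of $u$, and the middle part is independent of both. □

## 3 Inclusion in the Reversible Languages

We use Angluin's language-theoretic description of reversibility [Ang82], as does [KY94]. A regular language $L$ is *$h$-reversible* iff, for all $u_1,u_2,v,x,y\in\Sigma^*$ with $|v|=h$,

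$$u_1vx,\ u_2vx,\ u_1vy\in L\quad\Longrightarrow\quad u_2vy\in L .$$

The class of these languages is denoted by $Rev(h)$.

**Theorem 1** For all $k,l\ge1$ and $h\ge k+2l-1$, the class $(k,l)$-$CLTS$ is contained in $Rev(h)$. In particular, it is contained in $Rev(k+2l)$.

**Proof**

Let $L=L_1\cdots L_n$ and its parse set be as in the definition of $(k,l)$-$CLTS$, and let $F_i$ be the set given by Lemma 1 for $L_i$. For $w\in\Sigma^+$ we have:

> $(*)$ $\ w\in L$ iff $\overline w$ has exactly $n+1$ markers and, for each $i$, its $i$th block has no substring in $F_i$.

Indeed, the right side says that $\overline w\in\#L_1\#\cdots\#L_n\#$. This holds for $w\in L$ by definition, and it implies $w\in L$ by erasing the markers.

Let $u_1vx,\ u_2vx,\ u_1vy\in L$ with $|v|=h$. By Lemma 2, their marked strings are

$$f(u_1)\,z\,g(x),\qquad f(u_2)\,z\,g(x),\qquad f(u_1)\,z\,g(y),$$

where $|z|\ge k+1$. Each has $n+1$ markers. Comparing the first two, we see that $f(u_1)$ and $f(u_2)$ have equally many markers. Hence $\overline{u_2vy}=f(u_2)\,z\,g(y)$ has $n+1$ markers, as the third does.

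Suppose that a string of $F_i$ occurs in the $i$th block of $f(u_2)\,z\,g(y)$. Its length is at most $k+2$, so it cannot reach across $z$ from $f(u_2)$ to $g(y)$. It therefore lies within $f(u_2)\,z$ or within $z\,g(y)$. Then it also occurs in $f(u_2)\,z\,g(x)$ or in $f(u_1)\,z\,g(y)$, preceded by the same number of markers, and so again in the $i$th block. This contradicts $(*)$, since $u_2vx,\ u_1vy\in L$.

Thus $u_2vy\in L$ by $(*)$. □

The following example is not needed for the learnability results.

**Example 2** Let $k\ge2$, $l\ge 1$ and $\Sigma=\{a,b,c\}$. Let $K$ consist of the strings in $\{a,b\}^+$ that do not have $b^k$ as an interior substring. Then $K$ is strictly $k$-testable, with $A=B=\{a,b\}^k$ and $C=A-\{b^k\}$. The languages $\{a\}$ and $\{c\}$ are strictly $2$-testable, with $A=B=C=\emptyset$. Consider

$$L=c\,a^{l-1}\,K\,a^{l-1}c,$$

regarded as a concatenation of $K$ and $2l$ languages consisting of one letter each. The parse set $\{(ca^i,\lambda),\ (\lambda,a^ic)\mid 0\le i<l\}$ cuts off the first $l$ and the last $l$ letters of any string in $L$ one by one, and makes no other cut. So $L$ is in $(k,l)$-$CLTS$.

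Let $v=a^{l-1}b^ka^{l-1}$. Since $b^k,\ ab^k,\ b^ka\in K$ and $ab^ka\notin K$, we have $cvc,\ cavc,\ cvac\in L$ and $cavac\notin L$. Hence $L\notin Rev(k+2l-2)$. □

Therefore the bound in Theorem 1 is best possible whenever $k\ge2$ and $\Sigma$ has at least three letters.

## 4 Consequences for Learning

### 4.1 Definitions

All target languages are non-empty. A *positive presentation* of $L$ is an infinite sequence whose set of terms is $L$. A learner *identifies a class in the limit from positive data* if, on every positive presentation of any language $L$ in the class, its conjectures converge to one representation of $L$.

As in [KY94], we say that the learner does so *with the conjectures updated in polynomial time* if it also has the following properties.

1. It is *responsive*: it makes a conjecture after each example.
2. It is *consistent*: each conjecture contains all examples read so far.
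3. It is *conservative*: it keeps a conjecture as long as the conjecture contains all examples read.
4. Each update takes time polynomial in the total length of the examples read.

### 4.2 Learning $CLT^{\le k}$ through Finite Thickness

Before the main theorem, we treat the other learnability theorem of [KY94] on concatenations. It is obtained there from a general lemma on the preservation of finite elasticity, but that lemma can be bypassed. A class has *finite thickness* if each string belongs to only finitely many of its languages.

**Theorem 2** [Ang80] A uniformly recursive family of non-empty languages that has finite thickness is identifiable in the limit from positive data.

**Theorem 3** For each $k\ge 1$, both $CLT^{\le k}$ and $CLTS^{\le k}$ have finite thickness, and can therefore be identified in the limit from positive data.

**Proof**

Let $\mathcal C$ be $LT^{\le k}$ or $LTS^{\le k}$. As $\Sigma$ is fixed, $\mathcal C$ is a finite set of regular languages, none containing $\lambda$. The finite sequences of its non-empty members thus index their concatenations as a uniformly recursive family. If $w\in L_1\cdots L_n$ with all $L_i\in\mathcal C$, then $n\le|w|$, so only finitely many concatenations contain $w$. Theorem 2 applies. □

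### 4.3 Learning $(k,l)$-$CLTS$ with Polynomial Update Time

**Theorem 4** [Ang82] For each $h\ge0$ there is a polynomial time algorithm $h$-$RI$ which, given a non-empty finite set $S$ of strings, returns an $h$-reversible automaton for the smallest $h$-reversible language containing $S$. On all sufficiently long initial segments of a positive presentation of any $L\in Rev(h)$, this language is $L$.

The main theorem of [KY94] is the case $h=k+2l$ of the next result.

**Theorem 5** For all $k,l\ge1$ and $h\ge k+2l-1$, there is a learner using $h$-reversible automata that identifies $(k,l)$-$CLTS$ in the limit from positive data, with the conjectures updated in polynomial time.

**Proof**

On the first example, and whenever the current conjecture rejects a new example, run $h$-$RI$ on all examples read. Otherwise keep the conjecture. Properties 1–4 hold by construction.

An accepted example does not change the smallest $h$-reversible language containing the sample, so the conjecture always represents that language. By Theorem 1, the target is in $Rev(h)$. By Theorem 4, the conjecture eventually represents the target, and after that it never changes. □

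## 5 Concluding Remarks

We have obtained the reversibility of locally parsable concatenations from two facts about marked strings. Two prefixes with a common continuation contain equally many markers, and a substring of length at most $k+2$ cannot reach across an overlap of length $k+1$. This proves the main theorem of [KY94] and lowers its parameter from $k+2l$ to $k+2l-1$.

As in [KY94], the intermediate conjectures of the learner may lie outside $(k,l)$-$CLTS$. The question raised there, whether an efficient learner can keep all its conjectures inside the class, is not addressed by our argument.
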